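\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,indentfirst,amsfonts,amssymb,amsthm,enumerate,bm}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ERM}{{\rm ERM}}
\newcommand{\Sol}{{\rm Sol}_0}
\newcommand{\Ker}{{\rm Ker}_+}

\title{\bf Stochastic $R_0$ Tensors and the Solvability of\\ Expected Residual Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
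\maketitle

\begin{abstract}
Che, Qi and Wei proved that a random tensor is a stochastic $R_0$ tensor if and only if its expected residual minimization problem has a nonempty and bounded solution set for every random vector $\q$. We determine how much of this follows from nonemptiness alone, on an atomless probability space. For the Fischer--Burmeister function, solvability for every $\q$ already characterizes stochastic $R_0$ tensors. It is enough to test vectors $\q$ with three values, or with two values if the tensor is deterministic, and one value is not enough. For the ``min'' function, solvability for every square-integrable $\q$ characterizes stochastic $R_0$ tensors among the tensors with trivial nonnegative kernel. For this function we also find all random matrices with a solution for every $\q$, and all square-integrable random tensors with a locally bounded choice of solutions. Finally, we show for stochastic polynomial complementarity problems that, with the Fischer--Burmeister function, solvability near a single $\q$ forces the solution sets near $\q$ to be bounded.
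\end{abstract}

\section{Introduction}

A complementarity problem with random data seldom has a solution that is valid for all realizations. Chen and Fukushima \cite{CF} therefore proposed to minimize the expected squared residual of an NCP function, usually the ``min'' function or the Fischer--Burmeister (FB) function. This expected residual minimization (ERM) problem is nonconvex and has an unbounded feasible set, so the first question about it is whether it has a solution.

Fang, Chen and Fukushima \cite{FCF} showed in the linear case that the solution set is nonempty and bounded for every $\q$ exactly when the coefficient matrix is a stochastic $R_0$ matrix. Zhang and Chen \cite{ZC} characterized the coercivity of the expected residual for nonlinear problems. Che, Qi and Wei \cite{CQW} introduced the stochastic tensor complementarity problem (STCP) and extended the theorem of \cite{FCF} to tensors. Later papers treat structured tensors \cite{DCW}, monotone problems \cite{MZQ} and discrete distributions \cite{DCCW}. For matrices, sufficient conditions for solvability outside the stochastic $R_0$ class are given in \cite{CZF,Zhang}.

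The necessity part of the theorems of \cite{FCF,CQW} comes entirely from boundedness: for $\q=\zero$ the solution set is a cone. These theorems thus leave open which tensors give a \emph{solvable} ERM problem for every $\q$. The deterministic counterpart is the description of $Q$ matrices and $Q$ tensors. There, solvability for every $\q$ implies the $R_0$ property within special classes \cite{AC,HSW}, but not in general \cite[Example 3.2]{HSW}. We show that the stochastic problem behaves differently. Our results are as follows.
\begin{enumerate}[(1)]
\item For the FB function, the word ``bounded'' can be deleted from the main theorem of \cite{CQW}. If a tensor is not a stochastic $R_0$ tensor, then ERM has no solution for some arbitrarily small $\q$ with at most three values. For a deterministic tensor two values suffice, which is optimal (Theorem \ref{thm:FB}). To our knowledge this is new even for matrices.
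\item For the ``min'' function, the same word can be deleted unless the tensor almost surely annihilates a nonzero nonnegative vector. For matrices we obtain an exact criterion with no restriction (Corollary \ref{cor:min}). For square-integrable tensors of any order, we identify the exact class for which solutions exist and can be chosen locally bounded in $\q$ (Theorem \ref{thm:weak}).
\item For the stochastic polynomial complementarity problem (SPCP), we bound the distance from a given $\q$ to the data without a solution (Theorem \ref{thm:dist}). For the FB function it follows that solvability near $\q$ implies boundedness near $\q$, and that solvability for every $\q$ is equivalent to coercivity (Theorem \ref{thm:poly}). This gives an exact condition for the existence problem in question (c) of \cite[Section 5]{CQW}.
\end{enumerate}

We keep the basic notation of \cite{CQW}. Vectors are bold, tensors are calligraphic, and $T_{N,I}$ is the space of real tensors of order $N\geq2$ and dimension $I$. The Euclidean and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The minimum of two vectors is taken componentwise, $a^+=\max(a,0)$, and $1_E$ is the indicator of an event $E$. Relations between random variables are understood to hold almost surely.

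Section \ref{sec:2} fixes the setting and proves two lemmas. Sections \ref{sec:3} and \ref{sec:4} deal with the FB function and the ``min'' function, respectively. Section \ref{sec:5} treats polynomial problems, and Section \ref{sec:6} lists what remains open.

\section{Stochastic tensor complementarity problems}\label{sec:2}

Throughout the paper, $(\Omega,\mathfrak{F},\PP)$ is an \emph{atomless} probability space. This is the case when $\bm{\omega}$ has a density, as in the definition of the expected residual in \cite{CQW}. We shall use Lyapunov's convexity theorem \cite[Theorem 5.5]{Rudin} in the following form. If $u_1,\dots,u_r$ are integrable on an event $S$ and $0\leq p\leq1$, then there is an event $E\subset S$ with $\PP(E)=p\PP(S)$ and $\int_Eu_l\,d\PP=p\int_Su_l\,d\PP$ for all $l$.

Let $\A(\cdot):\Omega\to T_{N,I}$ be measurable. No moments of $\A(\cdot)$ are assumed, except in Theorem \ref{thm:weak}. We write $F(\x)$ for the random vector $\A(\cdot)\x^{N-1}$, that is,
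$$F_i(\x)=\sum_{i_2,\dots,i_N=1}^Ia_{ii_2\dots i_N}(\cdot)\,x_{i_2}\cdots x_{i_N}.$$
Let $L^2$ be the space of random vectors $\q$ in $\R^I$ with $\|\q\|:=(\E\{\|\q\|_2^2\})^{1/2}<\infty$. The STCP asks for $\x\in\R^I_+$ with $\min(F(\x)+\q,\x)=\zero$. Its ERM formulation is
\begin{equation}\label{eq:erm}
\min_{\x\in\R^I_+}\ G_{\q}(\x):=\sum_{i=1}^I\E\{\phi(F_i(\x)+q_i,x_i)^2\},
\end{equation}
where $\phi$ is the ``min'' function or the FB function \cite{Fischer},
$$\phi_1(a,b)=\min(a,b),\qquad \phi_2(a,b)=a+b-\sqrt{a^2+b^2}.$$
We denote (\ref{eq:erm}) by $\ERM(\q)$, or by $\ERM_1(\q)$ and $\ERM_2(\q)$ to indicate the choice of $\phi$. A \emph{solution} is a global minimizer. The argument of $G_\q$ always lies in $\R^I_+$.

Both functions $\phi$ are positively homogeneous, and are nondecreasing and $2$-Lipschitz in $a$. For $b\geq0$ they satisfy the elementary inequalities
\begin{equation}\label{eq:phi}
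\tfrac12\min(a,b)\leq\phi(a,b)\leq\min(a,b)\ \ (a\geq0),\qquad 2a\leq\phi(a,b)\leq a\ \ (a\leq0);
\end{equation}
compare \cite{Tseng}. The function $G_\q$ takes values in $[0,\infty]$, is finite at $\zero$, and is lower semicontinuous by Fatou's lemma. Minkowski's inequality and (\ref{eq:phi}) give, respectively,
\begin{align}
G_{\q'}(\x)^{1/2}&\leq G_\q(\x)^{1/2}+2\|\q'-\q\|,\label{eq:lip}\\
G_\zero(t\x)&\leq16\max(t,t^{N-1})^2\,G_\zero(\x),\qquad t>0.\label{eq:scale}
\end{align}
For $\phi_1$ the factors $2$ and $16$ can be replaced by $1$. We consider the two cones
\begin{align*}
\Sol(\A)&=\{\x\in\R^I_+:\min(F(\x),\x)=\zero\},\\
\Ker(\A)&=\{\x\in\R^I_+:F(\x)=\zero\}\subset\Sol(\A).
\end{align*}

\begin{definition}[\cite{CQW}]
The random tensor $\A(\cdot)$ is a stochastic $R_0$ tensor if $\Sol(\A)=\{\zero\}$.
\end{definition}

The first lemma is the usual normalization argument.

\begin{lemma}\label{lem:dir}
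If $\{G_\q(\x_k)\}$ is bounded, $\|\x_k\|_2\to\infty$ and $\x_k/\|\x_k\|_2\to\z$, then $\z\in\Sol(\A)$.
\end{lemma}
\begin{proof}
We have $\|\x_k\|_2^{1-N}(F(\x_k)+\q)\to F(\z)$ pointwise. On the event $\{\min(F_i(\z),z_i)\neq0\}$, either $F_i(\x_k)+q_i\to-\infty$, or both $F_i(\x_k)+q_i$ and $x_{k,i}$ tend to $+\infty$. By (\ref{eq:phi}) and Fatou's lemma, this event is null.
\end{proof}

Hence, for a stochastic $R_0$ tensor, all level sets of $G_\q$ are compact, and the solution set of $\ERM(\q)$ is nonempty and bounded. This is the sufficiency part of \cite[Theorem 4.3]{CQW}.

Let $V$ be the finite-dimensional space of random variables spanned by the entries of $\A(\cdot)$. Fix a norm $\|\cdot\|_V$ on it, and put $\|F(\x)\|_V=\max_i\|F_i(\x)\|_V$. Expansion in a basis gives a finite random variable $H$ such that $|u|\leq H\|u\|_V$ for all $u\in V$.

\begin{lemma}\label{lem:escape}
Suppose that $\{G_\q(\x_k)\}$ is bounded and $\|F_j(\x_k)\|_V\to\infty$. Then there is an event $S$ of positive probability, on which $H$ and $\q$ are bounded, such that along a subsequence $F_j(\x_k)\to+\infty$ uniformly on $S$ and $\{x_{k,j}\}$ is bounded. In particular, $\min(x_j,\|F_j(\x)\|_V)$ is bounded on every level set of $G_\q$.
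\end{lemma}
\begin{proof}
Along a subsequence, $F_j(\x_k)/\|F_j(\x_k)\|_V\to u\neq0$ in $V$. The convergence is uniform on every event on which $H$ is bounded. On $\{u<0\}$ we have $F_j(\x_k)\to-\infty$, so this event is null by Fatou's lemma. Therefore $S=\{u\geq\alpha,\ H+\|\q\|_2\leq1/\alpha\}$ has positive probability for small $\alpha>0$, and $F_j(\x_k)\to+\infty$ uniformly on $S$. If $\{x_{k,j}\}$ were unbounded, then so would be $\{G_\q(\x_k)\}$, by (\ref{eq:phi}).
\end{proof}

\section{Stochastic $R_0$ tensors for the FB function}\label{sec:3}

In this section $\phi=\phi_2$.

\subsection{A property of the FB function}

For $a<0$, the residual $|\phi_2(a,b)|$ decreases strictly to $|a|$ as $b\to\infty$. This effect lies behind the scalar problem without a solution in \cite[Example 1]{CF}. We need a version of it that withstands a small random shift of $a$.

\begin{lemma}\label{lem:FB}
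Let $E$ be an event of probability $p\in(0,0.1]$, and let $Z=p-1_E$. If a random variable $u$ satisfies $|u|\leq0.1$ and $\E\{uZ\}=0$, then
$$\E\{\phi_2(u+Z,b)^2\}>p(1-p)\qquad\text{for all }b\geq0.$$
\end{lemma}
\begin{proof}
Put $s=u+Z$ and $r=\sqrt{s^2+b^2}-b$, so that $\phi_2(s,b)=s-r$. On $E$ we have $-1.1\leq s\leq-0.8$.

If $b\leq1$, then $|\phi_2(s,b)|\geq0.8+\sqrt{1.64}-1>1$ on $E$, and the expectation exceeds $p$.

Let $b\geq1$. We use
$$\phi_2(s,b)^2\geq s^2-2sr,\qquad \frac{s^2}{|s|+2b}\leq r\leq\frac{s^2}{2b}.$$
On $E$ we get $-2sr\geq2(0.8)^3/(3.1b)\geq1/(4b)$. Outside $E$ we get
$$2sr\leq\frac{|u+p|^3}{b}\leq\frac{4|u|^3+4p^3}{b}\leq u^2+\frac{4p^3}{b}.$$
Since $\E\{s^2\}=\E\{u^2\}+p(1-p)$, it follows that
$$\E\{\phi_2(s,b)^2\}\geq p(1-p)+\frac{p/4-4p^3}{b}>p(1-p).\qedhere$$
\end{proof}

\subsection{A sufficient and necessary condition for $\ERM_2(\q)$}

\begin{theorem}\label{thm:FB}
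For any $\varepsilon>0$, the four conditions below are equivalent.
\begin{enumerate}[{\rm (i)}]
\item $\A(\cdot)$ is a stochastic $R_0$ tensor.
\item For every $\q\in L^2$, $\ERM_2(\q)$ has a nonempty and bounded solution set.
\item For every $\q\in L^2$, $\ERM_2(\q)$ has a solution.
\item $\ERM_2(\q)$ has a solution whenever $\q$ takes at most three values, each of norm at most $\varepsilon$.
\end{enumerate}
If $\A(\bm{\omega})$ does not depend on $\bm{\omega}$, then ``three'' can be replaced by ``two'' in {\rm (iv)}.
\end{theorem}
\begin{proof}
Lemma \ref{lem:dir} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) is trivial. Suppose now that $\Sol(\A)$ contains $\z\neq\zero$. We construct a vector $\q$ that violates (iv). Lemma \ref{lem:FB} will be applied in one coordinate $j$, and the other coordinates of $\q$ will force $F_j$ to be small at every nearly optimal point.

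\emph{Step 1: a convenient event.} For an event $B$ of positive probability on which $\A(\cdot)$ is bounded, let $W(B)\subset L^\infty(B)$ consist of the restrictions to $B$ of the elements of $V$. Among these events choose $\Omega_0$ such that $W:=W(\Omega_0)$ has the least dimension. If $\A(\cdot)$ is constant, take $\Omega_0=\Omega$.

Every nonzero $u\in W$ is nonzero almost everywhere on $\Omega_0$. Indeed, otherwise the restriction to $B=\Omega_0\cap\{u=0\}$ would map $W$ onto $W(B)$ with a nontrivial kernel. We write $|u|_0$ for the essential supremum of $|u|$ on $\Omega_0$.

\emph{Step 2: the choice of coordinates.} Call $K\subset\{1,\dots,I\}$ \emph{admissible} if some sequence $\{\x_k\}\subset\R^I_+$ satisfies
\begin{equation}\label{eq:adm}
\|\x_k\|_2\to\infty,\qquad G_\zero(\x_k)\to0,\qquad |F_i(\x_k)|_0\to\infty\quad(i\in K).
\end{equation}
The sequence $\{k\z\}$ shows that the empty set is admissible. Fix a maximal admissible set $K$ and a sequence as in (\ref{eq:adm}). Maximality has the following consequence.
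\begin{enumerate}
\item[$(*)$] If $G_\zero(\y_k)\to0$ and $\liminf_k|F_i(\y_k)|_0>0$ for all $i\in K$, then $|F_j(\y_k)|_0\to0$ for all $j\notin K$.
\end{enumerate}
Suppose that this fails for some $j$. Along a subsequence, $|F_i(\y_k)|_0$ is bounded away from zero for all $i\in K\cup\{j\}$, and hence so is $\|\y_k\|_2$. Choose $t_k\to\infty$ with $t_k^{2N-2}G_\zero(\y_k)\to0$. By (\ref{eq:scale}), the sequence $\{t_k\y_k\}$ makes $K\cup\{j\}$ admissible, which is a contradiction.

After passing to a subsequence of $\{\x_k\}$, we may assume that $x_{k,j}\to\infty$ for some index $j$, that $\min(F(\x_k),\x_k)\to\zero$ almost surely, and that
$$F_i(\x_k)/|F_i(\x_k)|_0\to u_i\neq0\quad\text{in }W\qquad(i\in K).$$
By Step 1, $u_i\neq0$ almost everywhere on $\Omega_0$, so $F_i(\x_k)\to\pm\infty$ there according to the sign of $u_i$. Since $\min(F_i(\x_k),x_{k,i})\to0$, we conclude that $u_i>0$ on $\Omega_0$ and $x_{k,i}\to0$ for all $i\in K$. Thus $j\notin K$, and $(*)$ gives $|F_j(\x_k)|_0\to0$.

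Choose $\alpha>0$ such that
$$S=\Omega_0\cap\{u_i\geq\alpha\text{ for all }i\in K\}$$
has positive probability. Then $F_i(\x_k)\to+\infty$ uniformly on $S$ for $i\in K$. If $\A(\cdot)$ is constant, then $S=\Omega$.

\emph{Step 3: the vector $\q$.} Let $\beta=\varepsilon/(2\sqrt I)$ and $0<p\leq0.1$. Lyapunov's theorem gives an event $E=E_p\subset S$ such that
\begin{equation}\label{eq:lyap}
\PP(E)=p\PP(S),\qquad\int_Su\,(p-1_E)\,d\PP=0\quad\text{for all }u\in W.
\end{equation}
Define $\q=\q^p$ by
$$q_i=-2\beta1_E\ \ (i\in K),\qquad q_j=\beta(p1_S-1_E),\qquad q_i=0\ \ \text{otherwise}.$$
It takes at most three values, and at most two if $S=\Omega$. Each value has norm at most $\varepsilon$. Put
$$\theta_p=\E\{q_j^2\}=\beta^2p(1-p)\PP(S).$$

Let $i\in K$. For large $k$ we have $0\leq F_i(\x_k)+q_i\leq F_i(\x_k)$ on $E$, so the $i$th term of $G_\q(\x_k)$ is at most that of $G_\zero(\x_k)$. On $S$, the residual $\phi_2(F_j(\x_k)+q_j,x_{k,j})$ tends uniformly to $q_j$, because $|\phi_2(a,b)-a|\leq a^2/(2b)$. All the remaining contributions to $G_\q(\x_k)$ coincide with those to $G_\zero(\x_k)$. Therefore
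\begin{equation}\label{eq:inf}
G_{\q^p}(\x_k)\to\theta_p\qquad\text{as }k\to\infty.
\end{equation}

\emph{Step 4: the value $\theta_p$ is not reached.} We claim that, for all small $p$,
\begin{equation}\label{eq:strict}
G_{\q^p}(\y)>\theta_p\qquad\text{for every }\y\in\R^I_+.
\end{equation}
Otherwise there are $p_k\to0$ and $\y_k\in\R^I_+$ with $G_{\q^{p_k}}(\y_k)\leq\theta_{p_k}$. Since $\|\q^{p_k}\|\to0$, (\ref{eq:lip}) gives $G_\zero(\y_k)\to0$.

If $|F_i(\y_k)|_0\leq\beta$ for some $i\in K$, then $F_i(\y_k)+q^{p_k}_i\leq-\beta$ on $E_{p_k}$. By (\ref{eq:phi}), the $i$th term of $G_{\q^{p_k}}(\y_k)$ is then at least $\beta^2p_k\PP(S)>\theta_{p_k}$, which is impossible. So $(*)$ applies, and $|F_j(\y_k)|_0\leq0.1\beta$ for large $k$.

Now apply Lemma \ref{lem:FB} to the conditional probability on $S$, with $u=F_j(\y_k)/\beta$ and $b=y_{k,j}/\beta$. Its orthogonality hypothesis is (\ref{eq:lyap}). As $\phi_2$ is homogeneous, the $j$th term of $G_{\q^{p_k}}(\y_k)$ exceeds $\theta_{p_k}$. This contradiction proves (\ref{eq:strict}).

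By (\ref{eq:inf}) and (\ref{eq:strict}), $\ERM_2(\q^p)$ has no solution for small $p$.
\end{proof}

The next example shows that ``two'' cannot be lowered to ``one''. It also shows that the theorem is false when $\Omega$ is a single point.

\begin{example}
Let $F(\x)=(x_2^2,\ x_2^2-x_1x_2)^\top$. Huang, Suo and Wang {\rm \cite[Example 3.2]{HSW}} showed that this tensor is not an $R_0$ tensor, although its complementarity problem is solvable for every constant $\q$. Thus $\ERM_2(\q)$ has a solution for every constant $\q$. By Theorem {\rm \ref{thm:FB}}, it has none for some $\q$ with two values.
\end{example}

\section{Weak stochastic $R_0$ tensors for the ``min'' function}\label{sec:4}

In this section $\phi=\phi_1$ and $\mathbb{D}=\{\x\in\R^I_+:G_\zero(\x)\leq1\}$. Since $\min(a,b)^2$ is nondecreasing in $b\geq0$, the origin solves $\ERM_1(\q)$ for every $\q$ when $\A(\cdot)$ is the zero tensor. So the cone $\Ker(\A)$ has to enter the answer.

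\subsection{A necessary condition for $\ERM_1(\q)$}

\begin{proposition}\label{prop:nec}
If $\ERM_1(\q)$ has a solution for every $\q\in L^2$, then $\|F(\x)\|_V$ is bounded on $\mathbb{D}$. In particular, $\Sol(\A)=\Ker(\A)$.
\end{proposition}
\begin{proof}
Suppose that $\y_k\in\mathbb{D}$ and $\|F_j(\y_k)\|_V\to\infty$, and put $\x_k=\|F_j(\y_k)\|_V^{-1/N}\y_k$. Then $\|F_j(\x_k)\|_V\to\infty$, and $G_\zero(\x_k)\to0$ by (\ref{eq:scale}). Take the event $S$ and the subsequence given by Lemma \ref{lem:escape}.

As $\PP$ is atomless, there is a square-integrable $h\geq0$ that vanishes outside $S$ and is not essentially bounded. Let $q_j=-h$ and $q_i=0$ for $i\neq j$. For large $k$ we have $F_j(\x_k)\geq0$ on $S$, and so
$$G_\q(\x_k)\leq G_\zero(\x_k)+\int_S\big((h-F_j(\x_k))^+\big)^2\,d\PP\to0$$
by dominated convergence. On the other hand, $G_\q(\x)=0$ would imply $h\leq F_j(\x)$, which is impossible because $F_j(\x)$ is bounded on $S$. Hence $\ERM_1(\q)$ has no solution.

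The last assertion follows because the cone $\Sol(\A)$ lies in $\mathbb{D}$ and $F$ is homogeneous.
\end{proof}

\subsection{Sufficient and necessary conditions for $\ERM_1(\q)$}

\begin{definition}
We call $\A(\cdot)$ a weak stochastic $R_0$ tensor if there is $R>0$ with the following property. For all $\y\in\mathbb{D}$ and $\mathbf{c}\in\R^I_+$, there is $\x\in\R^I_+$ with $\|\x\|_2\leq R$ such that
\begin{equation}\label{eq:weak}
\min(F(\x)-F(\y),\x)=\zero,\qquad\sum_{i=1}^Ic_ix_i^2\leq\sum_{i=1}^Ic_iy_i^2.
\end{equation}
\end{definition}

A stochastic $R_0$ tensor has this property, because $\mathbb{D}$ is then bounded and we can take $\x=\y$.

\begin{theorem}\label{thm:weak}
If $\E\{\|\A(\cdot)\|_F^2\}<\infty$, then the three conditions below are equivalent.
\begin{enumerate}[{\rm (i)}]
\item $\A(\cdot)$ is a weak stochastic $R_0$ tensor.
\item There is $R>0$ such that, for every $\q\in L^2$, $\ERM_1(\q)$ has a solution of norm at most $R(1+2\|\q\|)$.
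\item For every $\q\in L^2$, some bounded set contains a solution of $\ERM_1(\q')$ for all $\q'$ in a neighborhood of $\q$ in $L^2$.
\end{enumerate}
The implication {\rm (i)$\Rightarrow$(ii)} does not need the moment assumption.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii): Put $r=1+2\|\q\|$, and let $\y$ satisfy $G_\q(\y)\leq G_\q(\zero)$. Since $G_\q(\zero)\leq\|\q\|^2$, the $\phi_1$ versions of (\ref{eq:lip}) and (\ref{eq:scale}) give $\y/r\in\mathbb{D}$. Set
$$s_i=F_i(\y)+q_i,\qquad c_i=\PP\{s_i>y_i\}.$$
The conditions (\ref{eq:weak}) are preserved when $\x$ and $\y$ are multiplied by the same positive number. Hence they hold for some $\x$ with $\|\x\|_2\leq Rr$.

If $x_i>0$, then $F_i(\x)+q_i=s_i$. If $x_i=0$, then $F_i(\x)+q_i\geq s_i$. In both cases
$$\min(F_i(\x)+q_i,x_i)^2\leq\min(s_i,x_i)^2\leq\min(s_i,y_i)^2+1_{\{s_i>y_i\}}(x_i^2-y_i^2).$$
The second inequality holds because its right-hand side equals $x_i^2$ when $s_i>y_i\geq0$, and equals $s_i^2$ otherwise. Taking expectations and summing, we obtain $G_\q(\x)\leq G_\q(\y)$. Thus a minimizer of $G_\q$ over $\|\x\|_2\leq Rr$, which exists by lower semicontinuity, is a global minimizer.

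(ii)$\Rightarrow$(iii) is clear.

(iii)$\Rightarrow$(i): By Proposition \ref{prop:nec}, $\{-F(\y):\y\in\mathbb{D}\}$ is a bounded subset of the finite-dimensional space $V^I\subset L^2$, so its closure is compact. By (iii) and a finite covering, there are an open set $U\subset L^2$ containing it and a number $R$ such that $\ERM_1(\q)$ has a solution of norm at most $R$ for every $\q\in U$.

Fix $\y\in\mathbb{D}$, $\mathbf{c}\in\R^I_+$, and an event $S$ of positive probability on which $\A(\cdot)$ is bounded. Choose $M$ such that
$$F_i(\x)-F_i(\y)+M\geq x_i\quad\text{on }S$$
for all $i$ and all $\x$ with $\|\x\|_2\leq\max(R,\|\y\|_2)$. For small $t>0$, choose $E_i\subset S$ with $\PP(E_i)=tc_i$, and put $q^t_i=-F_i(\y)+M1_{E_i}$. Then $\q^t\to-F(\y)$ in $L^2$ as $t\to0$. For small $t$, the problem $\ERM_1(\q^t)$ therefore has a solution $\x^t$ with $\|\x^t\|_2\leq R$, and
$$t\sum_{i=1}^Ic_i(x^t_i)^2\leq G_{\q^t}(\x^t)\leq G_{\q^t}(\y)=t\sum_{i=1}^Ic_iy_i^2.$$
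Let $\x$ be an accumulation point of $\x^t$ as $t\to0$. It satisfies the inequality in (\ref{eq:weak}). By (\ref{eq:lip}) and lower semicontinuity, $G_{-F(\y)}(\x)=0$, which is the equation in (\ref{eq:weak}).
\end{proof}

When $F$ is constant along the directions in $\Ker(\A)$, the criterion becomes algebraic and local boundedness is automatic.

\begin{theorem}\label{thm:min}
Suppose that $F(\x+\z)=F(\x)$ for all $\x\in\R^I_+$ and $\z\in\Ker(\A)$. Then the three conditions below are equivalent.
\begin{enumerate}[{\rm (i)}]
\item $\ERM_1(\q)$ has a solution for every $\q\in L^2$.
\item $\Sol(\A)=\Ker(\A)$.
\item $\A(\cdot)$ is a weak stochastic $R_0$ tensor.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{thm:weak} and Proposition \ref{prop:nec} give (iii)$\Rightarrow$(i)$\Rightarrow$(ii). The remaining implication is a standard recession argument; see \cite{AT}.

Assume (ii). For $\y\in\mathbb{D}$, let $\x(\y)$ be a point of least norm in the compact set $\{\x:\zero\leq\x\leq\y,\ F(\x)=F(\y)\}$. It lies in $\mathbb{D}$ and satisfies (\ref{eq:weak}) for every $\mathbf{c}\in\R^I_+$. It remains to show that these points are bounded.

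Suppose that $\x_k=\x(\y_k)$, $\|\x_k\|_2\to\infty$ and $\x_k/\|\x_k\|_2\to\z$. By Lemma \ref{lem:dir} and (ii), $\z\in\Ker(\A)$. For large $k$ we have $\zero\leq\x_k-\z\leq\x_k$ and $F(\x_k-\z)=F(\x_k)$. Since $\z\neq\zero$, this contradicts the minimality of $\|\x_k\|_2$.
\end{proof}

The hypothesis of Theorem \ref{thm:min} holds trivially in the following two cases.

\begin{corollary}\label{cor:min}
\begin{enumerate}[{\rm (a)}]
\item Let $\Ker(\A)=\{\zero\}$. Then $\ERM_1(\q)$ has a solution for every $\q\in L^2$ if and only if $\A(\cdot)$ is a stochastic $R_0$ tensor.
\item Let $N=2$, so that $F(\x)=\mathbf{A}(\cdot)\x$ for a random matrix $\mathbf{A}(\cdot)$. Then $\ERM_1(\q)$ has a solution for every $\q\in L^2$ if and only if
$$\x\geq\zero,\quad\mathbf{A}(\cdot)\x\geq\zero,\quad\x^\top\mathbf{A}(\cdot)\x=0\quad\Rightarrow\quad\mathbf{A}(\cdot)\x=\zero.$$
\end{enumerate}
\end{corollary}

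Three examples mark the limits of these results. The first shows that bounded vectors $\q$ do not suffice in Corollary \ref{cor:min}, in contrast with Theorem \ref{thm:FB}.

\begin{example}
Let $F(\x)=(0,\ x_1+x_2)^\top$. Then $\Ker(\A)=\{\zero\}$ and $(1,0)^\top\in\Sol(\A)$. Suppose that $|q_2|\leq M$. If $x_1>M$, then replacing $x_1$ by $M$ does not increase $G_\q$. Moreover, $G_\q(\x)\geq((x_2-M)^+)^2$. Hence $\ERM_1(\q)$ has a solution for every bounded $\q$.
\end{example}

In the other two examples, $\omega$ is uniformly distributed on $[-1,1]$. They show that neither (ii)$\Rightarrow$(i) nor (i)$\Rightarrow$(iii) in Theorem \ref{thm:min} holds for all tensors.

\begin{example}
Let $F(\x)=(x_1x_2+\omega x_2^2,\ 0)^\top$. Both $\Sol(\A)$ and $\Ker(\A)$ equal $\{\x\in\R^2_+:x_2=0\}$. For $\q=(-1,0)^\top$ we have $G_\q(t,1/t)\to0$ as $t\to\infty$. A zero of $G_\q$ would satisfy either $x_1x_2+\omega x_2^2=1$ or $\omega x_2^2\geq1$ for almost all $\omega$, and both are impossible. So $\ERM_1(\q)$ has no solution.
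\end{example}

\begin{example}\label{ex:gap}
Let $F_2=0$ and
$$F_1(\x)=(x_1-x_2)^2\big((x_1+x_2)^2\omega+x_1(x_1-x_2)\omega^3\big).$$
A nonnegative odd function vanishes, so $\Sol(\A)$ is the diagonal of $\R^2_+$. Off the diagonal, the ratio of the coefficients of $\omega^3$ and $\omega$ is $s(2s-1)$, where $s=x_1/(x_1+x_2)\neq1/2$. Hence $F_1(\R^2_+)$ is the closed cone $\{a\omega+b\omega^3:-a/8\leq b\leq a\}$.

Let $\{\x_k\}$ be a minimizing sequence for $G_\q$. If it is bounded, then a solution exists. Otherwise, by Lemmas {\rm \ref{lem:dir}} and {\rm \ref{lem:escape}}, there is a subsequence along which both coordinates tend to infinity and $F(\x_k)$ converges. By closedness, the limit is $F(\x_*)$ for some $\x_*\in\R^2_+$. Fatou's lemma gives $\inf G_\q\geq\|F(\x_*)+\q\|^2\geq G_\q(\x_*)$. Thus $\ERM_1(\q)$ has a solution for every $\q\in L^2$.

For $\q=-(\omega+t\omega^3,\ 0)^\top$ with $0<t<1$, the optimal value is zero. Every solution satisfies $s(2s-1)=t$ and $(x_1+x_2)^4(2s-1)^2=1$, and so tends to infinity as $t\to0$. By Theorem {\rm \ref{thm:weak}}, $\A(\cdot)$ is not a weak stochastic $R_0$ tensor.
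\end{example}

\section{Solvability and boundedness for SPCPs}\label{sec:5}

We now allow
$$F(\x)=\sum_{n=2}^N\A_n(\cdot)\x^{n-1}$$
with measurable $\A_n(\cdot):\Omega\to T_{n,I}$, and we let $V$ be spanned by the entries of all these tensors. The problem $\ERM(\q)$ is again (\ref{eq:erm}). Lower semicontinuity, (\ref{eq:lip}) and Lemma \ref{lem:escape} remain valid, since their proofs do not use homogeneity. The scaling argument of Section \ref{sec:3} is no longer available, and we use the classical gliding hump method instead.

\subsection{A perturbation lemma}

With the convention $\inf\emptyset=\infty$, put $m(\q)=\inf G_\q$ and
$$\ell(\q)=\lim_{R\to\infty}\ \inf_{\|\x\|_2>R}G_\q(\x),\qquad\lambda(\q)=\lim_{T\to\infty}\ \inf_{\|F(\x)\|_V>T}G_\q(\x).$$
Then $m(\q)<\infty$ and $m(\q)\leq\ell(\q)\leq\lambda(\q)$. Define
$$\sigma(\q)=\begin{cases}\lambda(\q)-m(\q),&\phi=\phi_1,\\[2pt]
\min\big\{\tfrac14(\lambda(\q)-m(\q)),\ \tfrac13(\ell(\q)-m(\q))\big\},&\phi=\phi_2.\end{cases}$$
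The next lemma expels the minimizers from a given ball and leaves $\sigma$ small, so that it can be applied repeatedly.

\begin{lemma}\label{lem:hump}
Let $\q\in L^2$, let $c>\sigma(\q)$ be finite, and let $R,\delta>0$. Then there is $\q'\in L^2$ such that $\|\q'-\q\|^2=c$, $\sigma(\q')\leq\delta$ and
$$G_{\q'}(\x)\geq m(\q')+c-\sigma(\q)-\delta\qquad\text{whenever }\|\x\|_2\leq R.$$
\end{lemma}
\begin{proof}
We write $m,\ell,\lambda,\sigma$ for the values at $\q$. Since $\sigma$ is finite, so is $\ell$. For $M>0$ and $b\geq0$ we have $\phi(-M,b)=-Mg(b/M)$, where $g\equiv1$ for $\phi_1$ and $g(t)=1+\sqrt{1+t^2}-t$ for $\phi_2$. In both cases $1\leq g\leq2$, and $g(t)\to1$ as $t\to\infty$. Put $\mu=\min(\lambda,\ell+c)$. Then
\begin{equation}\label{eq:gap}
m+g(0)^2c-\mu\geq c-\sigma.
\end{equation}
For $\phi_1$ this follows from $\mu\leq\lambda=m+\sigma$. For $\phi_2$ we have $g(0)=2$, and either $\mu\leq\lambda=m+4\sigma$ or $\mu\leq\ell+c=m+3\sigma+c$.

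Let $\eta=\delta/3$. Enlarge $R$ so that $G_\q(\x)\geq\ell-\eta$ for $\|\x\|_2>R$. Choose $T$ such that $\|F(\x)\|_V\leq T$ for $\|\x\|_2\leq R$, and $G_\q(\x)\geq\mu-\eta$ for $\|F(\x)\|_V>T$. We select a sequence $\{\x_k\}$, an index $j$ and an event $S$ as follows.

\emph{Case 1: $\lambda\leq\ell+c$.} Take $\{\x_k\}$ and $j$ with $G_\q(\x_k)\to\lambda$ and $\|F_j(\x_k)\|_V\to\infty$. Take the event $S$ and the subsequence given by Lemma \ref{lem:escape}.

\emph{Case 2: $\lambda>\ell+c$.} This occurs only for $\phi_2$, because $\lambda<m+c$ for $\phi_1$. Take $\{\x_k\}$ and $j$ with $G_\q(\x_k)\to\ell$ and $x_{k,j}\to\infty$. Since $\ell<\lambda$, we can enlarge $T$ so that $\|F(\x_k)\|_V\leq T$ for all $k$. Let $S$ be any event of positive probability on which $H$ and $\q$ are bounded.

For large $M$, choose $E\subset S$ with $\PP(E)=c/M^2$. Let $q'_j=q_j-M1_E$ and $q'_i=q_i$ for $i\neq j$, so that $\|\q'-\q\|^2=c$. Write $Y=F_j(\x)+q_j$. The constants in the next two estimates do not depend on $\x$ or $M$.

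First, let $\|F(\x)\|_V\leq T$. Then $|Y|\leq C$ on $S$. On this event we therefore have $|\phi(Y,x_j)|\leq2C$ and $|\phi(Y-M,x_j)+Mg(x_j/M)|\leq2C$. Integration over $E$ gives
\begin{equation}\label{eq:est1}
G_{\q'}(\x)=G_\q(\x)+c\,g(x_j/M)^2+O(M^{-1})\qquad\text{if }\|F(\x)\|_V\leq T.
\end{equation}

Second, let $G_{\q'}(\x)\leq\mu$. Then $G_\q(\x)\leq(\sqrt\mu+2\sqrt c)^2$ by (\ref{eq:lip}). By Lemma \ref{lem:escape}, $\min(x_j,\|F_j(\x)\|_V)$ is bounded on this level set, so $\phi(Y,x_j)^+\leq\min(Y^+,x_j)\leq C'$ on $S$. Since $\phi$ is nondecreasing in its first argument, $\phi(Y-M,x_j)^2\geq\phi(Y,x_j)^2-(C')^2$ on $S$. Consequently
\begin{equation}\label{eq:est2}
G_{\q'}(\x)\geq\min(\mu,G_\q(\x))-O(M^{-2})\qquad\text{for all }\x\in\R^I_+.
\end{equation}

Fix $M$ so large that the error terms in (\ref{eq:est1}) and (\ref{eq:est2}) are at most $\eta/2$ in absolute value, and $c\,g(b/M)^2\geq c\,g(0)^2-\eta/2$ for $0\leq b\leq R$. Then
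\begin{equation}\label{eq:three}
G_{\q'}(\x)\geq\begin{cases}m+g(0)^2c-\eta,&\|\x\|_2\leq R,\\
\ell+c-2\eta,&\|\x\|_2>R,\ \|F(\x)\|_V\leq T,\\
\mu-2\eta,&\|F(\x)\|_V>T.\end{cases}
\end{equation}
Together with (\ref{eq:gap}), this gives $m(\q')\geq\mu-2\eta$.

In Case 1, $F_j(\x_k)+q_j-M\geq0$ on $S$ for large $k$. Hence $G_{\q'}(\x_k)\leq G_\q(\x_k)$ for large $k$, and $\lambda(\q')\leq\lambda=\mu$. In Case 2, (\ref{eq:est1}) and $g(x_{k,j}/M)\to1$ give $\ell(\q')\leq\ell+c+\eta=\mu+\eta$. In both cases $\sigma(\q')\leq3\eta=\delta$ and $m(\q')\leq\mu+\eta$. The asserted inequality now follows from (\ref{eq:gap}) and the first line of (\ref{eq:three}).
\end{proof}

\subsection{A sufficient and necessary condition for $\ERM(\q)$}

\begin{theorem}\label{thm:dist}
Let $\phi$ be $\phi_1$ or $\phi_2$. For every $\q\in L^2$ and every finite $c>\sigma(\q)$, there is $\widetilde\q\in L^2$ with $\|\widetilde\q-\q\|^2<c$ such that $\ERM(\widetilde\q)$ has no solution.
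\end{theorem}
\begin{proof}
Put $B=(m(\q)^{1/2}+2\sqrt c)^2$. Choose $c_0\in(\sigma(\q),c)$ and put $\beta_0=(c_0-\sigma(\q))/2$. Choose positive numbers $c_1,c_2,\dots$ recursively, with $\beta_n=c_n/4$ for $n\geq1$, decreasing so fast that
$$\sum_{n\geq0}\sqrt{c_n}<\sqrt c,\qquad\rho_n:=\sum_{k>n}\sqrt{c_k}<\tfrac14\big(\sqrt{B+\beta_n}-\sqrt B\big)\quad(n\geq0).$$

Let $\q^0=\q$. Given $\q^n$ with $c_n-\sigma(\q^n)\geq2\beta_n$, apply Lemma \ref{lem:hump} with $c_n$, $R=n+1$ and $\delta=\min(\beta_n,c_{n+1}/2)$. We obtain $\q^{n+1}$ with $\|\q^{n+1}-\q^n\|=\sqrt{c_n}$, $c_{n+1}-\sigma(\q^{n+1})\geq2\beta_{n+1}$ and
$$G_{\q^{n+1}}(\x)\geq m(\q^{n+1})+\beta_n\qquad\text{whenever }\|\x\|_2\leq n+1.$$
The sequence $\{\q^n\}$ converges in $L^2$ to some $\widetilde\q$, with $\|\widetilde\q-\q\|^2<c$ and $\|\widetilde\q-\q^{n+1}\|\leq\rho_n$. By (\ref{eq:lip}), $m(\q^{n+1})\leq B$. Since $\sqrt{t+\beta_n}-\sqrt t$ decreases in $t$, two more applications of (\ref{eq:lip}) give
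$$G_{\widetilde\q}(\x)^{1/2}\geq(m(\q^{n+1})+\beta_n)^{1/2}-2\rho_n>m(\q^{n+1})^{1/2}+2\rho_n\geq m(\widetilde\q)^{1/2}$$
for $\|\x\|_2\leq n+1$. As $n$ is arbitrary, no point minimizes $G_{\widetilde\q}$.
\end{proof}

\begin{theorem}\label{thm:poly}
Let $\phi=\phi_2$, or let $\phi=\phi_1$ and suppose that $\|F(\x)\|_V\to\infty$ as $\|\x\|_2\to\infty$ in $\R^I_+$.
\begin{enumerate}[{\rm (a)}]
\item Let $\q\in L^2$. Then $\ERM(\q')$ has a solution for all $\q'$ in some neighborhood of $\q$ if and only if $m(\q)<\ell(\q)$. In that case, the solution sets are uniformly bounded on a neighborhood of $\q$.
\item $\ERM(\q)$ has a solution for every $\q\in L^2$ if and only if $G_\zero(\x)\to\infty$ as $\|\x\|_2\to\infty$. In that case, every solution set is bounded.
\end{enumerate}
\end{theorem}
\begin{proof}
The assumption for $\phi_1$ gives $\lambda(\q)=\ell(\q)$. So for both functions, $\sigma(\q)\leq\ell(\q)-m(\q)$.

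(a) If $m(\q)=\ell(\q)$, then Theorem \ref{thm:dist} yields data without a solution arbitrarily close to $\q$. Otherwise choose $\varepsilon>0$ with $m(\q)^{1/2}+5\varepsilon<\ell(\q)^{1/2}$. For $\|\q'-\q\|\leq\varepsilon$, (\ref{eq:lip}) gives
$$\{\x:G_{\q'}(\x)^{1/2}\leq m(\q')^{1/2}+\varepsilon\}\subset\{\x:G_\q(\x)^{1/2}\leq m(\q)^{1/2}+5\varepsilon\}.$$
The set on the left is nonempty and closed. The set on the right is bounded and does not depend on $\q'$. Both claims follow by lower semicontinuity.

(b) If $G_\zero$ is not coercive, then $\sigma(\zero)<\infty$ and Theorem \ref{thm:dist} applies. If $G_\zero$ is coercive, then so is every $G_\q$, by (\ref{eq:lip}).
\end{proof}

Part (a) also adds to the results on the STCP. For a tensor outside the stochastic $R_0$ class, it describes the interior of the set of all $\q$ for which $\ERM_2(\q)$ is solvable.

\section{Concluding remarks}\label{sec:6}

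For the FB function, solvability of ERM for every $\q$ has now been characterized for all random tensors and all random polynomial maps. For the ``min'' function, it has been characterized for all random matrices and for the tensors of Theorem \ref{thm:min}. For the other square-integrable tensors we have characterized only solvability with a locally bounded choice of solutions, which by Example \ref{ex:gap} is a stronger property. We leave three questions open.
\begin{enumerate}[(a)]
\item Which tensors outside the scope of Theorem \ref{thm:min} make $\ERM_1(\q)$ solvable for every $\q\in L^2$?
\item Do two values of $\q$ suffice in Theorem \ref{thm:FB} when the tensor is random?
\item Does the equivalence of (i) and (iii) in Theorem \ref{thm:FB} hold on a fixed finite probability space with at least two points of positive mass?
\end{enumerate}

\end{document}
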